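# Minimax Recovery of Top-Arm Regions in Nonparametric Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the connected components of a top-arm region can be recovered in a $K$-armed contextual bandit with Lipschitz rewards on $[0,1]^D$, $D\ge2$. Guan and Jiang (2018) gave a consistency result for this task, without a rate. No worst-case rate exists, so we add an independent random cost to each arm. For components at least $R$ apart, each to be found within Hausdorff distance $\xi$ after $T$ rounds, the minimax failure probability is then of exact order

$$\min\Big\{1,\ R^{-D}(\log T/T)^{\frac1{D+2}}+\xi^{-D}T^{-\frac1{D+2}}\Big\}.$$

The best attainable accuracy is therefore $T^{-1/(D(D+2))}$, even for a connected region. The main step in the lower bound hides a long planar path of constant signal strength in Gaussian noise by adjusting a weak background at many scales. Over a flat background this is known to be impossible.

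## 1 Introduction

In a contextual bandit, a learner repeatedly observes a context, pulls one of $K$ arms and receives a noisy reward. The context space splits into regions according to which arm is best. Besides collecting reward, one may want to describe these regions, for example to say how many separate groups of patients benefit from a treatment and where those groups lie.

Guan and Jiang (2018) raised this question for Lipschitz rewards. They showed that $\widetilde O(\epsilon^{-(D+2)})$ rounds suffice to find an $\epsilon$-optimal arm at every context. Their Theorem 7 adds that, given a lower bound on the distance between the components of a top-arm region, each component can be estimated with a Hausdorff error $\xi$ that tends to zero. The speed is left open. We ask how small $\xi$ can be made by any procedure.

For a fixed sample size, the worst case is uninformative. Let arm 1 have constant mean $\gamma$ or $-\gamma$, and let all other arms have mean zero. Its region is then everything or nothing, and as $\gamma\to0$ no learner can tell which. The usual remedy is to assume that the reward gap grows at a prescribed speed away from the boundary. We instead leave the reward functions arbitrary and shift each by a random constant, as in smoothed analysis. With two arms, this amounts to asking for the level set of $f_1-f_2$ at most levels.

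In this model we find the minimax failure probability up to constant factors. Counting the components takes order $R^{-D(D+2)}\log(1/R)$ rounds, and locating them takes order $\xi^{-D(D+2)}$ more. The exponent is quadratic in the dimension, whereas it is linear for top-arm identification.

The hardest part is the lower bound for a connected region. A small hidden island is no longer allowed, so we must hide a long thin arm of the region. In the plane, a path over a flat background can be detected even when its signal per site tends to zero (Arias-Castro et al. 2008; Chatterjee and Zeitouni 2018). We show that a background which stays far below the height of the path can conceal it at constant signal per site.

## 2 Setup

Fix $D\ge2$, $K\ge2$ and $\mathcal X=[0,1]^D$. The contexts $x_t$ are i.i.d. with a density bounded below by $p_0\in(0,1]$. In round $t\le T$ the learner sees $x_t$, chooses $I_t\in[K]$ and observes $f_{I_t}(x_t)+\eta_t$.

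**Assumption 1** (Lipschitz rewards). Each $f_i$ is $L$-Lipschitz, where $L>0$.

**Assumption 2** (Noise). The $\eta_t$ are i.i.d., independent of the contexts, centered and sub-Gaussian with parameter $\sigma^2>0$.

**Assumption 3** (Random costs). After the instance is fixed, costs $\lambda_1,\dots,\lambda_K$ are drawn independently and uniformly from $[0,1]$ and shown to the learner.

The target is the region of arm 1,

$$\mathcal X_1=\{x: f_1(x)-\lambda_1=\max_i\,(f_i(x)-\lambda_i)\}.$$

By Fubini's theorem, ties almost surely occupy a null set, as Guan and Jiang require.

**Definition 1** (Recovery). A set is *$R$-separated* if any two of its connected components are at distance at least $R$. Connected and empty sets qualify. A list of sets is *$\xi$-correct* if it can be matched bijectively with the components of $\mathcal X_1$ so that matched sets have Hausdorff distance at most $\xi$. Put

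$$\mathcal E(T,R,\xi)=\inf_{\text{learners}}\ \sup_{\text{instances}}\ \mathbb P(\mathcal X_1\text{ is $R$-separated and the output is not $\xi$-correct}).$$

Learners may be adaptive and randomized, and the probability includes the draw of the costs. The constants $c,C>0$ depend only on $D,K,L,\sigma,p_0$, which the learner knows, and may change from line to line. Throughout,

$$h=T^{-1/(D+2)},\qquad \varepsilon=(\log T/T)^{1/(D+2)}.$$

**Theorem 1** (Minimax rate). *For all $T\ge2$ and $0<\xi\le R\le1$,*

$$c\min\{1,\ R^{-D}\varepsilon+\xi^{-D}h\}\ \le\ \mathcal E(T,R,\xi)\ \le\ C\min\{1,\ R^{-D}\varepsilon+\xi^{-D}h\}.$$

**Remark 1.** For $\delta$ below a small constant, the number of rounds needed for failure probability $\delta$ is of exact order

$$(\delta R^D)^{-(D+2)}\log\frac1{\delta R}+(\delta\xi^D)^{-(D+2)}.$$

With $R$ and $\delta$ fixed, the optimal accuracy is $\xi\asymp T^{-1/(D(D+2))}$, with no logarithmic factor.

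*Proof.* The upper bound is Theorem 2. The lower bound follows from Theorems 3 and 5. Theorem 5 requires $\xi\le10^{-5}$, but for larger $\xi$ we have $\xi^{-D}h\le CR^{-D}\varepsilon$, so Theorem 3 suffices. ∎

## 3 Recovering the Components

Write $G=f_1-\max_{i\ge2}(f_i-\lambda_i)$, so that $\mathcal X_1=\{G\ge\lambda_1\}$. For $s\le1$, the *$s$-grid* divides $\mathcal X$ into closed cubes of side $1/\lceil\sqrt D/s\rceil$. There are at most $Cs^{-D}$ of them, each of diameter at most $s$.

Set $r=\xi/20$ and $n=\max\{1,\lfloor r/h\rfloor\}$. Cubes of the $r$-grid are called *boxes*. A *chain from a box $B$* is a sequence of $n$ distinct cubes of the $h$-grid in which the first meets $B$ and consecutive cubes touch.

**Algorithm 1: Chain Averaging**

1. Pull the arms cyclically.
2. For each cube $q$ of the $h$-grid and of the $\varepsilon$-grid, let $\widehat f_i(q)$ be the mean reward of arm $i$ in $q$, or $0$ if there is no sample. Put $\widehat G(q)=\widehat f_1(q)-\max_{i\ge2}(\widehat f_i(q)-\lambda_i)$.
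3. Keep a box $B$ if either (a) the average of $\widehat G$ along some chain from $B$ is at least $\lambda_1$, or (b) some cube $q$ of the $\varepsilon$-grid meets $B$ and has $\widehat G(q)\ge\lambda_1+C_0\varepsilon$.
4. Link kept boxes at distance at most $R/2$. Return the union of the boxes in each component of this graph.

**Theorem 2** (Upper bound). *For a suitable constant $C_0$, the probability that $\mathcal X_1$ is $R$-separated and the output of Algorithm 1 is not $\xi$-correct is at most $C(R^{-D}\varepsilon+\xi^{-D}h)$.*

**Remark 2.** Rule (b) pays a logarithm, but it only has to find one point of each component. Rule (a) traces the rest, and averaging along a chain removes the logarithm.

*Proof.* We may assume that $T$ is large and $\xi\ge h^{1/D}$, since otherwise the bound is trivial. Then $r\ge h$.

*Estimation.* By Chernoff's bound, with probability at least $1-1/T$ every cube of the $s$-grid contains at least $cTs^D$ samples of every arm, for both $s=h$ and $s=\varepsilon$. Condition on such contexts.

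For $x\in q$ we have $|\widehat G(q)-G(x)|\le Z_q$, where $Z_q$ is $2Ls$ plus the sum of the absolute noise averages of the $K$ arms in $q$. Each average is sub-Gaussian with parameter $C/(Ts^D)$. For large $C_0$, a union bound shows that with probability at least $1-1/T$,

$$Z_q\le C_0\varepsilon\quad\text{on the whole $\varepsilon$-grid.}\tag{1}$$

On the $h$-grid the $Z_q$ are independent and satisfy $\mathbb Ee^{Z_q/h}\le C$.

Let $V_B$ be the largest average of $\max_qG$ along a chain from $B$, and let $\widehat V_B$ be the largest average of $\widehat G(q)$. There are at most $(Cn)^D3^{Dn}\le e^{Cn}$ such chains. Jensen's inequality gives

$$\mathbb E|\widehat V_B-V_B|\le\frac hn\log\sum_{\text{chains}}\mathbb E\exp\Big(\sum_{q\in\text{chain}}Z_q/h\Big)\le Ch.$$

The uniform variable $\lambda_1$ is independent of $(V_B,\widehat V_B)$. Hence, outside an event of probability $C\xi^{-D}h$,

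$$\widehat V_B\ge\lambda_1\iff V_B\ge\lambda_1\qquad\text{for every box }B.\tag{2}$$

Since $\lambda_1$ is also independent of $G$, outside an event of probability $CR^{-D}\varepsilon$ we have

$$\max_QG\notin[\lambda_1,\lambda_1+2C_0\varepsilon]\qquad\text{for every cube $Q$ of the $R/2$-grid.}\tag{3}$$

From now on assume (1)–(3), and that $\mathcal X_1$ is $R$-separated.

*Kept boxes are near the region.* A box kept by (b) meets $\mathcal X_1$, by (1). If a box is kept by (a), then by (2) some chain from it meets $\mathcal X_1$. In both cases the whole box lies within $2r$ of one point of $\mathcal X_1$. Assign the box to the component of that point. This component is unique, and boxes assigned to different components are at distance at least $R-4r>R/2$.

*The region is near the kept boxes.* Let $\mathcal C$ be a component, and take a cube $Q$ of the $R/2$-grid that meets it. By (3), $Q$ contains a point where $G>\lambda_1+2C_0\varepsilon$. By separation this point lies in $\mathcal C$, and by (1) any box containing it is kept.

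Now fix $x\in\mathcal C$. If all of $\mathcal C$ is within $r$ of $x$, then that kept box is at distance at most $r$ from $x$. Otherwise choose $y\in\mathcal C$ with $|x-y|>r$. The cubes of the $h$-grid that meet $\mathcal C$ form a connected graph under touching. A shortest path in this graph from a cube containing $x$ to one containing $y$ has at least $n$ cubes. Its first $n$ cubes show that $V_B\ge\lambda_1$ for any box $B\ni x$, so $B$ is kept by (2).

Thus the boxes assigned to $\mathcal C$ have a union within Hausdorff distance $2r\le\xi$ of $\mathcal C$. They cannot split into two groups at distance greater than $R/2$. If they did, the closed $2r$-neighborhoods of the groups would be disjoint, would cover $\mathcal C$, and would both meet it. So step 4 returns exactly one set for each component. ∎

## 4 Lower Bound for Counting Components

Both lower bounds use uniform contexts, $N(0,\sigma^2)$ noise and $f_2=\dots=f_K=0$. Then

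$$\mathcal X_1=\{f_1\ge\vartheta\},\qquad\vartheta=\lambda_1-\min_{i\ge2}\lambda_i .$$

The density of $\vartheta$ at $t\in[0,1/2]$ equals $\mathbb P(\min_{i\ge2}\lambda_i\le1-t)\ge1/2$.

We reveal the noisy reward of arm 1 in every round. Any bandit learner can be simulated from these i.i.d. data, so adaptivity needs no further attention. It is also enough to treat large $T$, because a learner can ignore rounds.

Both constructions start from a staircase with many plateaus at different heights. For an integer $m\ge1$, let $u:[0,m]\to[0,m-1]$ equal $i$ on $[i+\frac14,i+\frac34]$ for $i=0,\dots,m-1$. Let it be linear between these intervals and constant at the two ends. Writing $x^{(k)}$ for the coordinates of $x$, put

$$S_0(x)=\sum_{k=1}^Dm^{k-1}u(mx^{(k)}).$$

This function is $2Dm^D$-Lipschitz and nondecreasing in each coordinate. For each $j=0,\dots,m^D-1$, it equals $j$ on a cube $P_j$ of side $1/(2m)$, whose position is given by the base-$m$ digits of $j$.

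We will use the fact that a nonempty superlevel set of a coordinatewise nondecreasing function is connected. Indeed, it contains the segment from each of its points to $(1,\dots,1)$.

**Theorem 3** (Counting). *For every $R\le1$ and every learner there is an instance such that, with probability at least $c\min\{1,R^{-D}\varepsilon\}$, the region $\mathcal X_1$ is $R$-separated, has at most two components, and the learner reports the wrong number of components.*

**Remark 3.** Each plateau is ambiguous for a range of costs of length about $\varepsilon$. The staircase makes these ranges disjoint, so their probabilities add.

*Proof.* Let $m=\max\{1,\lfloor\min(1/(8R),\varepsilon^{-1/D})\rfloor\}$ and $\Delta=\kappa\varepsilon$, where $\kappa$ is a small constant. In the cube concentric with $P_j$ and of half its side, place $M=\lfloor1/(8m\varepsilon)\rfloor$ disjoint open balls of radius $\varepsilon$. Since $D\ge2$, we have $M\ge T^{c}$ for large $T$.

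Independently for each $j$, draw a fair bit $\omega_j$ and the center $y_j$ of a uniformly chosen ball. Set

$$f_1(x)=2\Delta S_0(x)+\Delta\sum_j\omega_j\,(1-|x-y_j|/\varepsilon)_+ .$$

Because $m^D\varepsilon\le1$, this function is $L$-Lipschitz for small $\kappa$, and $2\Delta m^D\le1/2$.

Suppose that $2j\Delta<\vartheta<(2j+1)\Delta$. The set $A=\{2\Delta S_0\ge\vartheta\}$ is connected or empty. It contains $P_i$ for $i>j$ and misses $P_j$, while $f_1<\vartheta$ on $P_i$ for $i<j$. Therefore $\mathcal X_1=A$ if $\omega_j=0$, and $\mathcal X_1$ is $A$ together with a ball around $y_j$ if $\omega_j=1$. When $m\ge2$, the ball is at distance at least $1/(8m)\ge R$ from $A$. When $m=1$, the set $A$ is empty. So $\mathcal X_1$ is $R$-separated, and a correct count reveals $\omega_j$.

Condition on the costs and on all other plateaus. Let $\Lambda_y$ be the likelihood ratio of the data for a bump at $y$ against no bump. Under the no-bump law, disjointness of the balls gives $\mathbb E\Lambda_y\Lambda_{y'}=1$ for $y\ne y'$. Moreover,

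$$\mathbb E\Lambda_y^2\le\big(1+(2\varepsilon)^D(e^{\Delta^2/\sigma^2}-1)\big)^T\le T^{C\kappa^2}.$$

The $\chi^2$-divergence of the mixture is thus at most $T^{C\kappa^2}/M\le1$ for small $\kappa$. The total variation distance is at most $1/2$, and every guess of $\omega_j$ errs with probability at least $1/4$.

Each of the $m^D$ ranges of $\vartheta$ has probability at least $\Delta/2$. Averaged over $f_1$, the event in the theorem therefore has probability at least $m^D\Delta/8\ge c\min\{1,R^{-D}\varepsilon\}$. Some fixed $f_1$ attains at least this average. ∎

## 5 Hiding a Trail in the Plane

In this section all constants are universal and distances are in the maximum norm. Each edge $e$ of $\mathbb Z^2$ carries a value $\theta_e\in[0,\frac1{20}]\cup\{1\}$. The edge is *high* if $\theta_e=1$ and *low* otherwise. We observe $Y_e=\mu\theta_e+Z_e$, where the $Z_e$ are independent standard Gaussians.

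Let $\pi$ denote the uniform law on $[0,\frac1{20}]$, and also its product over any set of edges. Under $\pi$ no edge is high.

**Theorem 4** (Hidden trail). *There is a constant $\mu>0$ such that for every $n\ge192$ some prior $\nu$ on the edges in $[-n,n]^2$ has the following properties.*

1. *Almost surely the high edges form a connected set, which meets both $\{x^{(1)}\le-n/2000\}$ and $\{x^{(1)}\ge n/2000\}$.*
2. *The laws of $Y$ under $\nu$ and under $\pi$ have total variation distance at most $1/2$.*

**Remark 4.** We build long trails from short ones. Joining short trails along a random path multiplies the divergence by a logarithmic factor. To compensate, we tilt the low edges off the path so that the first-order term cancels. Each step then nearly squares the divergence.

### 5.1 Imitating high edges with low ones

Assume $\mu\le1$. Let $P$ be the law of one observation under $\pi$, and let $\ell_\theta$ be the density of $N(\mu\theta,1)$ with respect to $P$. For a signed measure $\nu$ on the values of finitely many edges, write

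$$\mathcal L\nu=\int\prod_e\ell_{\theta_e}(Y_e)\,d\nu(\theta).$$

When $\nu$ is a prior, this is the likelihood ratio of $Y$ under $\nu$ against $\pi$.

A function $F$ in $L^2$ of the product of copies of $P$ has an orthogonal Hoeffding decomposition $F=\sum_SF_S$, indexed by sets of edges. For $1\le\rho\le2$ define

$$\|F\|_\rho^2=\sum_S\rho^{|S|}\|F_S\|_{L^2}^2 .$$

This norm dominates the $L^2$ norm. Its inner product factorizes over disjoint sets of edges, and constants are orthogonal to centered functions. For a prior $\nu$ we have $(\mathcal L\nu)_S=\int\prod_{e\in S}(\ell_{\theta_e}-1)\,d\nu$.

**Lemma 1** (Imitation). *Let $\nu$ be a prior on at most $N$ edges, where $N\ge2$, and put $\phi=\mathcal L\nu-1$. Let $1\le\rho'<\rho\le2$, and suppose $\|\phi\|_\rho\le1$. For each integer $d\ge1$ there is a function $q$ of the low configurations with*

$$\int q\,d\pi=0,\qquad|q|\le N^{Cd^2},\qquad\|\phi-\mathcal L(q\pi)\|_{\rho'}\le2(\rho'/\rho)^{d/2}.$$

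*The constant $C$ does not depend on $\mu$.*

*Proof.* Consider a single edge first. The density of $P$ with respect to $N(0,1)$ is at least $e^{-|y|-1}$, and $\ell_z(y)$ is $e^{\mu zy-\mu^2z^2/2}$ divided by this density. Hence $z\mapsto\ell_z$ is an entire $L^2(P)$-valued function, bounded on each disc uniformly in $\mu\le1$.

Let $p_i$ be the orthonormal (rescaled Legendre) polynomials for $\pi$. For $j\ge1$ put $q_\theta(t)=\sum_{i=0}^jp_i(\theta)p_i(t)$. Integrating a polynomial of degree at most $j$ against $q_\theta\pi$ evaluates it at $\theta$. Also, $|q_\theta(t)|\le A^j$ on $[0,1]^2$ for a constant $A\ge1$.

By Cauchy's estimate on the disc of radius $2A$, the degree-$j$ Taylor remainder of $\ell_z$ has norm at most $C(2A)^{-j}$ on $[0,1]$. Therefore $\widetilde\ell_\theta=\int\ell_tq_\theta(t)\,d\pi(t)$ has mean one and satisfies

$$\|\widetilde\ell_\theta-\ell_\theta\|_{L^2}\le C2^{-j}\qquad(0\le\theta\le1).$$

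Now define

$$q(t)=\sum_{1\le|S|\le d}\int\prod_{e\in S}\big(q_{\theta_e}(t_e)-1\big)\,d\nu(\theta).$$

This function has $\pi$-mean zero. Since $\int\ell_t\,d\pi=1$, the Hoeffding components of $\mathcal L(q\pi)$ are $\int\prod_{e\in S}(\widetilde\ell_{\theta_e}-1)\,d\nu$ for $1\le|S|\le d$, and zero otherwise.

There are at most $N^d$ such sets $S$, and each component differs from $\phi_S$ by at most $dC^d2^{-j}$ in $L^2$. Take $j=\lceil C'd\log N\rceil$ with $C'$ large. These differences then have total $\rho'$-norm at most $2^{-d}\le(\rho'/\rho)^{d/2}$. The components of $\phi$ with $|S|>d$ have total $\rho'$-norm at most $(\rho'/\rho)^{d/2}\|\phi\|_\rho$. Finally, $|q|\le N^d(A^j+1)^d\le N^{Cd^2}$. ∎

### 5.2 Random crossings

Fixed junctions between short trails would be visible in the data. We make neighboring trails cross at random places instead, while keeping their edge sets disjoint.

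**Lemma 2** (Crossings). *Let $J\ge1$ be an integer and $b=96\cdot2^J$. Each edge $E$ of the lattice $b\mathbb Z^2$ can be given a set $A_E$ of edges of $\mathbb Z^2$ and a random subset $\gamma_E\subseteq A_E$ such that:*

1. *The sets $A_E$ are pairwise disjoint, and $A_E$ lies within distance $3b/8$ of $E$.*
2. *The set $\gamma_E$ is connected and has a vertex within $3b/8$ of each endpoint of $E$. If $E$ and $E'$ share an endpoint, then any realizations of $\gamma_E$ and $\gamma_{E'}$ share a vertex.*
3. *Each edge lies in $\gamma_E$ with probability at most $CJ2^{-J}$. The number $I$ of edges common to two independent copies of $\gamma_E$ satisfies $\mathbb EI^r\le r!\,(CJ^2)^r$ for all integers $r\ge1$.*

*Proof.* Let $U_1,\dots,U_J$ be independent piecewise linear functions whose values at the integers are i.i.d. uniform on $[0,1]$. The function

$$X(t)=\frac1J\sum_{j=1}^J2^jU_j(t/2^j)$$

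is 1-Lipschitz and takes values in $[0,2^J]$. Let $t$ run over an integer interval of length at most $11\cdot2^J$. Join consecutive points $(t,\lfloor X(t)\rfloor)$ by a horizontal edge followed by at most one vertical edge. We call the result a *basic path*.

The knot of $U_j$ nearest to $t/2^j$ enters $X(t)$ with weight at least $2^{j-1}/J$. Taking $j=J$ shows that $X(t)$ has density at most $2J2^{-J}$. The use of a given edge confines one particular $X(t)$ to an interval of length 2. So that edge is used with probability at most $CJ2^{-J}$.

Let $X'$ be an independent copy of $X$, and call $t$ a *meeting* if $|X(t)-X'(t)|\le2$. The number of shared edges is at most twice the number of meetings.

For $t'-t\ge4$, take the largest $j\le J$ with $2^{j+1}\le t'-t$. Then $2^j\ge(t'-t)/11$, and the knot of $U_j$ nearest to $t'/2^j$ has no effect on $X$ up to time $t$. Hence

$$\mathbb P\big(t'\text{ is a meeting}\mid X|_{(-\infty,t]},X'\big)\le\frac{CJ}{1+t'-t}.$$

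This bound is trivial for $0\le t'-t<4$, and its sum over $t'$ is at most $CJ^2$. The expected number of meetings is at most $CJ$. Summing over $t_1\le\dots\le t_r$ bounds the $r$-th moment of the number of meetings by $r!\,(CJ^2)^r$.

Next, color the edges of $b\mathbb Z^2$ with four colors so that edges sharing an endpoint get different colors. Give each color three residues modulo 12 of its own. A basic path dilated by 12 and shifted by $(i,i)$ uses only grid lines of residue $i$. Paths with different residues therefore share no edge.

For $E=[0,b]\times\{0\}$, let $\gamma_E$ be the union of three independent dilated and shifted basic paths, one for each residue of its color:

- a horizontal one, with $-2^J\le t\le10\cdot2^J$;
- a vertical one based at each endpoint of $E$, with $-2^J\le t\le2\cdot2^J$.

For other edges $E$, translate this construction and exchange the coordinates if necessary. Let $A_E$ consist of all edges that $\gamma_E$ can use.

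All three paths stay within $3b/8$ of $E$, and distinct edges of one color are at least $b$ apart. This gives property 1. At each endpoint $v$ of $E$, the long path crosses the square $v+[0,b/4]^2$ in one direction and a short path crosses it in the other. A horizontal and a vertical crossing of a square always meet, which gives property 2. Property 3 follows from the bounds for basic paths and Minkowski's inequality. ∎

### 5.3 Proof of Theorem 4

*Parameters.* For a large integer $s$, put

$$\rho_k=2^{2^{-k}},\qquad\chi_k=2^{-s(3/2)^k},\qquad d_k=8s\,3^k .$$

Then $2(\rho_{k+1}/\rho_k)^{d_k/2}\le\chi_k$. Define scales by

$$B_0=1,\qquad J_k=\lceil C_1d_k^2\log_2(2B_k)\rceil,\qquad B_{k+1}=96\cdot2^{J_k}B_k .$$

Let $M_k=(20B_k^2)^{Cd_k^2}$, with $C$ from Lemma 1. Choose the constant $C_1$ so that the edge probabilities in Lemma 2, for $J=J_k$, are at most $1/(2M_k)$. This choice does not depend on $s$.

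We have $J_0\le Cd_0^2$ and $J_{k+1}\le Cd_{k+1}^2J_k$, so $\log J_k\le C(k+1)^2\log(2s)$. Given any constant $C_2$, we can therefore fix $s$ so large that

$$C_2J_k^4\le\chi_k^{-1/2}\qquad\text{for all }k\ge0.\tag{4}$$

We take $C_2$ large enough for the two uses of (4) below. By dominated convergence, $\|\ell_1-1\|_{L^2}\to0$ as $\mu\to0$. Fix $\mu\in(0,1]$ with $2\|\ell_1-1\|_{L^2}^2\le\chi_0$.

*Inductive claim.* Each edge $e$ of $B_k\mathbb Z^2$ owns a set of unit edges, and carries a prior $\nu_e$ on them, such that:

- **(i)** The owned sets are pairwise disjoint, and the one owned by $e$ lies within $0.4B_k$ of $e$. In particular it has at most $20B_k^2$ edges.
- **(ii)** Under $\nu_e$ the high set is connected and comes within $0.4B_k$ of each endpoint of $e$. The high sets of edges with a common endpoint always meet.
- **(iii)** The function $\phi_e=\mathcal L\nu_e-1$ satisfies $\|\phi_e\|_{\rho_k}^2\le\chi_k$.

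For $k=0$, each edge owns itself and is high with probability one.

*Inductive step.* Norms and inner products in this step have weight $\rho_{k+1}$. Lemma 1 provides centered functions $q_e$ with $|q_e|\le M_k$ such that $\psi_e=\mathcal L(q_e\pi)$ satisfies

$$\|\phi_e-\psi_e\|\le\chi_k,\qquad\text{and hence}\qquad\|\psi_e\|\le2\sqrt{\chi_k}.$$

Apply Lemma 2, scaled by $B_k$, with $J=J_k$. An edge $E$ of $B_{k+1}\mathbb Z^2$ owns everything owned by the members of $A_E$. Write $p_e=\mathbb P(e\in\gamma_E)$. To sample from $\nu_E$, first draw $\gamma=\gamma_E$. Then, independently for each $e\in A_E$, draw the values that $e$ owns from

$$\nu_e\quad\text{if }e\in\gamma,\qquad\qquad\Big(1-\frac{p_e}{1-p_e}\,q_e\Big)\pi\quad\text{if }e\notin\gamma .$$

The second measure is a probability measure because $p_e\le1/(2M_k)$, and it produces no high edge. So (i) and (ii) follow from Lemma 2, the inductive hypothesis, and the inequality $\frac38B_{k+1}+0.4B_k\le0.4B_{k+1}$.

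For (iii), write $\mathcal L\nu_E=\mathbb E_\gamma\prod_{e\in A_E}(1+\zeta_e)$, where

$$\zeta_e=\mathbf 1_{e\in\gamma}\,\phi_e-\mathbf 1_{e\notin\gamma}\,\frac{p_e}{1-p_e}\,\psi_e .$$

Define $\zeta_e'$ in the same way from an independent copy $\gamma'$, and let $I=|\gamma\cap\gamma'|$. Since the owned sets are disjoint,

$$\|\phi_E\|^2=\mathbb E\prod_e\big(1+\langle\zeta_e,\zeta_e'\rangle\big)-1\ \le\ \sum_e\|\mathbb E_\gamma\zeta_e\|^2+\sum_{r\ge2}\frac{\mathbb EV^r}{r!},$$

where $V=\sum_e|\langle\zeta_e,\zeta'_e\rangle|$.

The tilt was chosen so that $\mathbb E_\gamma\zeta_e=p_e(\phi_e-\psi_e)$. The first sum is therefore at most $\chi_k^2\sum_ep_e^2=\chi_k^2\,\mathbb EI\le C\chi_k^2J_k^2$.

For the second sum, the bound $\|\zeta_e\|\le\sqrt{\chi_k}\,(\mathbf 1_{e\in\gamma}+4p_e)$ gives

$$V\le\chi_k\big(I+4\,\mathbb E[I\mid\gamma]+4\,\mathbb E[I\mid\gamma']+16\,\mathbb EI\big).$$

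By the inequalities of Minkowski and Jensen, $\mathbb EV^r\le(25\chi_k)^r\,\mathbb EI^r\le r!\,(C\chi_kJ_k^2)^r$. By (4), the resulting geometric series has ratio at most $1/2$, and

$$\|\phi_E\|^2\le C\chi_k^2J_k^4\le\chi_k^{3/2}=\chi_{k+1}.$$

This proves the claim.

*An arbitrary size.* The numbers $96\cdot2^JB_k$, for $k\ge0$ and $1\le J\le J_k$, start at 192, are unbounded, and have consecutive ratios at most 192. Choose one of them, $b$, in $(n/192,n]$.

Perform one more step for a horizontal edge of length $b$, with the corresponding $k$ and $J$, but use the untilted law $\pi$ off $\gamma$. The resulting prior $\nu$ satisfies

$$\|\mathcal L\nu-1\|_{L^2}^2\le\mathbb E(1+\chi_k)^I-1\le\sum_{r\ge1}(C\chi_kJ_k^2)^r\le1,$$

again by (4). So the total variation distance is at most $1/2$.

Translate the long edge so that its midpoint is the origin. Its owned set then lies in $[-n,n]^2$. Its high set is connected and reaches at least $b/10\ge n/2000$ to each side. Give all remaining edges the law $\pi$. ∎

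## 6 Lower Bound for Locating a Connected Region

**Theorem 5** (Locating). *For every $\xi\le10^{-5}$ and every learner there is an instance such that, with probability at least $c\min\{1,\xi^{-D}h\}$, the region $\mathcal X_1$ is nonempty and connected and the output is not $\xi$-correct.*

**Remark 5.** The instance may have a disconnected region for some costs. Only errors at costs where the region is connected are counted, so the bound applies for every $R$.

*Proof.* For a small constant $\kappa$, put

$$w=\kappa h,\qquad\Delta=\kappa w,\qquad m=\big\lfloor\min(10^{-5}/\xi,\ h^{-1/D})\big\rfloor,\qquad n=\frac1{40mw}.$$

Then $\Delta m^D\le\kappa^2$ and $n\ge1/(40\kappa)\ge1000$. In particular $w\le1/(40000m)$.

*The instance.* We first put a ramp across each plateau. Let $\tau:[0,1]\to[0,m]$ start at zero, rise linearly by 1 on each interval of length $2w$ centered at $(i+\frac12)/m$, and be constant elsewhere. Define

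$$S(x)=\Delta\big(10S_0(x)-u(mx^{(1)})+\tau(x^{(1)})\big).$$

This function is nondecreasing in each coordinate. On $P_j$ it equals $10j\Delta$ to the left of the ramp and $(10j+1)\Delta$ to the right. On the ramp its slope is $\Delta/(2w)$.

At the center of each $P_j$, place a copy of the grid on $[-n,n]^2$, scaled by $4w$ and parallel to the first two axes. It extends at most $1/(10m)$ from the center in each coordinate. For each of its edges put $\varphi_e(x)=(1-\operatorname{dist}(x,e)/w)_+$, with Euclidean distance. This function is supported inside $P_j$. The edges with $\varphi_e(x)>0$ have a common endpoint, so there are at most four of them.

Independently for each $j$, draw a fair bit $\omega_j$. Draw the values $\theta_e$ in $P_j$ from $\pi$ if $\omega_j=0$, and from the prior of Theorem 4 if $\omega_j=1$. Set

$$f_1=S+\Delta\sum_e\theta_e\varphi_e .$$

Its Lipschitz constant is at most $\Delta(20Dm^D+5/w)\le C\kappa$, which is at most $L$ for small $\kappa$.

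Fix $j$, and suppose that

$$(10j+\tfrac12)\Delta\le\vartheta\le(10j+1)\Delta.\tag{5}$$

These ranges are disjoint, and they lie in $[0,1/2]$ for small $\kappa$. Each has probability at least $\Delta/4$.

*The region is connected.* The set $A=\{S\ge\vartheta\}$ is connected and contained in $\mathcal X_1$. It contains $P_i$ for $i>j$, and the part of $P_j$ to the right of the ramp. On $P_i$ with $i<j$ we have $f_1\le(10i+5)\Delta<\vartheta$. So $\mathcal X_1$ agrees with $A$ outside $P_j$.

On $P_j$, write $f_1=S+W+H$, where $W$ collects the low edges and $H$ the high ones. Then $0\le W\le\Delta/5$, and $W$ is $\Delta/(5w)$-Lipschitz. We join each $x\in\mathcal X_1\cap P_j$ to $A$ within $\mathcal X_1$.

Suppose first that $H(x)=0$. By (5), $x$ lies on the ramp or to its right. On the ramp, $S+W$ increases with $x^{(1)}$. Moving to the right therefore reaches $A$ without leaving $\mathcal X_1$.

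Suppose next that $H(x)>0$. The union $\Gamma$ of the high edges in $P_j$ lies in $\mathcal X_1$, because $H\ge\Delta$ on it. It is connected and extends beyond the right end of the ramp, so it meets $A$. It remains to join $x$ to $\Gamma$.

If exactly one high edge has $\varphi_e(x)>0$, let $v$ be its point nearest to $x$. If several do, let $v$ be their common endpoint. In both cases the distances from $x$ to these edges sum to at least $|x-v|$. In the second case this holds because any two of the edges are perpendicular or opposite at $v$. Each of these distances is a convex function of $x$ that vanishes at $v$. Hence

$$H(y)\ge H(x)+\frac\Delta w|y-x|\qquad\text{for }y\in[x,v].$$

Since $S+W$ is $\Delta/w$-Lipschitz on $P_j$, we get $f_1(y)\ge f_1(x)$ along this segment. Thus $\mathcal X_1$ is connected.

*A correct output reveals $\omega_j$.* Let $O$ be the part of $P_j$ to the left of the ramp. If $\omega_j=0$, then $\mathcal X_1$ misses $O$.

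If $\omega_j=1$, then $\Gamma$ contains a point at least $4wn/2000=1/(20000m)$ to the left of the center. That point is at distance at least $1/(40000m)>2\xi$ from $\mathcal X\setminus O$. So a $\xi$-correct output contains a point farther than $\xi$ from $\mathcal X\setminus O$ exactly when $\omega_j=1$.

*The data do not reveal $\omega_j$.* Each $\varphi_e$ has support of volume at most $(6w)^D$. The number of edges is polynomial in $T$, and $Tw^D$ grows as a positive power of $T$. By Chernoff's bound, for large $T$, with probability at least $1/2$ every support contains at most $2T(6w)^D$ contexts.

Condition on such contexts, on the costs, and on the values in the other plateaus. After the known terms are subtracted, the rewards have law $N(\Phi\theta,\sigma^2\mathrm{Id})$, where $\Phi_{te}=\Delta\varphi_e(x_t)$ and $e$ ranges over the edges in $P_j$. The squared operator norm of $\Phi$ is at most the product of its largest row sum and largest column sum. For small $\kappa$ this gives

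$$\|\Phi\|^2\le8\Delta^2T(6w)^D=8\cdot6^D\kappa^{D+4}\le\mu^2\sigma^2 .$$

The rewards can thus be simulated from the vector $Y=\mu\theta+Z$ of Section 5. Take $\Phi Y/\mu$ and add an independent centered Gaussian vector with covariance $\sigma^2\mathrm{Id}-\Phi\Phi^\top/\mu^2$. By Theorem 4, every guess of $\omega_j$ errs with conditional probability at least $1/4$.

Now sum over the ranges (5). Averaged over $f_1$, the event in the theorem has probability at least

$$m^D\cdot\frac\Delta4\cdot\frac12\cdot\frac14\ \ge\ c\min\{1,\xi^{-D}h\}.$$

Some fixed $f_1$ attains at least this average. ∎

## 7 Related Works

Regret in Lipschitz contextual bandits has been studied by Rigollet and Zeevi (2010), Perchet and Rigollet (2013), Reeve, Mellor and Brown (2018) and Zhao et al. (2025). Their bounds do not control the shape of a top-arm region, since a thin piece with a small reward gap costs almost no regret. The recovery problem, and the linking step in Algorithm 1, come from Guan and Jiang (2018).

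Hausdorff rates for level sets are known under conditions on the boundary and on how the function leaves the level (Tsybakov 1997; Singh, Scott and Nowak 2009; Jiang 2019). Chaudhuri and Dasgupta (2010) give upper and lower bounds for clusters separated by a valley of prescribed width and depth. Bobrowski, Mukherjee and Taylor (2017) recover the homology of a level set when an interval around the level contains no critical value. Our rates need no condition on the reward gap or the shape of the boundary.

Bubenik et al. (2010) estimate persistence diagrams through uniform approximation, which does not determine the topology at a given level. Perez (2022) proves stability of Betti numbers averaged over the level when the smoothness exceeds the dimension, a range that excludes Lipschitz functions. We know of no earlier minimax rate for counting or locating the components of a Lipschitz level set at a random level.

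The closest precedent for Theorem 4 is the trail detection problem of Arias-Castro, Candès, Helgason and Zeitouni (2008), in which the mean is zero off the path. In three or more dimensions they show that a small constant signal cannot be detected reliably. In the plane, a path of length $n$ with a known start can be detected once $\mu\sqrt{\log n}\to\infty$. Chatterjee and Zeitouni (2018) extend this to an unknown start by a multiscale test. Theorem 4 shows that the planar advantage disappears when the background is only known to be low.

Several of our tools are borrowed. Randomly perturbing a worst-case instance is the idea of Spielman and Teng (2004). The staircase is in the spirit of Whitney's (1935) function with many critical values. The basic paths of Lemma 2 are a variant of the unpredictable paths of Benjamini, Pemantle and Peres (1998) and Häggström and Mossel (1998), and joining paths by crossings is standard in planar percolation. Lemma 1 is a form of moment matching, as in Lepski, Nemirovski and Spokoiny (1999). A superlinear iteration in gradually weakening norms is the classical device of KAM theory.

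## 8 Conclusion

For Lipschitz rewards with random arm costs, we have found the minimax probability of failing to recover the components of a top-arm region, in every dimension $D\ge2$. In this model the consistency guarantee of Guan and Jiang can be strengthened to accuracy $T^{-1/(D(D+2))}$ and no further, whatever sampling rule is used. We have not tracked the dependence on $K$ or treated contexts on an unknown manifold.
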